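\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=2.6cm]{geometry}
\usepackage[round]{natbib}
\allowdisplaybreaks
\newtheorem{lemma}{Lemma}[subsection]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newcommand{\DD}{\mathfrak{D}}
\newcommand{\CC}{\mathbb{C}}

\title{Lower Bounds on the Number of Calls for Analytical and Finite-Difference Differentiation of Multivariate Normal Probabilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study schemes that obtain an $m$-variate normal probability and its gradient from calls to a normal probability routine, free elementary operations, and a step $h\to0$. All intermediate quantities must be analytic in the parameters and in $h$, which covers analytical formulas, finite differences, and their mixtures. Let a $d$-dimensional call cost $c_d$, nondecreasing in $d$. For the distribution function with $m\ge3$, the formulas of the \textbf{mnorm} package have the least possible cost. When all integration limits are finite and $m\ge21$, the least cost is
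\[
c_m+2mc_{m-1}+\tbinom m2\min(c_m,\,2c_{m-1},\,4c_{m-2}),
\]
and four linear inequalities describe all sufficient budgets of calls. For $3\le m\le20$, this cost is optimal within a factor of two. We also find the least number of calls that yields all derivatives up to any order $s<m/2$.
\end{abstract}

\section{Introduction}

Likelihood maximization in probit-type models requires derivatives of multivariate normal (MVN) probabilities. The \textbf{mnorm} package of \citet{DP} obtains them from probabilities of dimensions $m-1$ and $m-2$, using identities that go back to \citet{Plackett}. A probability and its gradient then take $1+m+\binom m2$ calls if the lower limits are infinite, and $2m^2+1$ calls if all limits are finite. \citet[Section 4.1]{DP} compare their formulas with numeric differentiation, to which they charge one call per parameter and one more. These two methods can also be mixed. \citet{Marmin} show that suitable finite differences save a factor of the order of the dimension in the number of calls for truncated moments and their derivatives. Moreover, the gradient of an arithmetic circuit costs only a constant multiple of its value \citep{BS}. One might therefore hope for a much cheaper MVN gradient.

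We know of no earlier lower bound for this problem. \citet{KT} prove that the differential system of the orthant probability has rank $2^m$. This excludes linear relations with rational coefficients among the terms of the analytical formulas, but it does not restrict calls at other arguments. \citet{JK} show that the error function cannot be defined even implicitly by elementary functions. The closest model for our statements is the result of \citet{Pippenger}, who uses Galois groups to find the least cost of the root extractions in an algebraic computation.

We determine how far the formulas of \textbf{mnorm} can be improved by schemes that treat the probability routine as a black box and depend analytically on the parameters and the step. Calls may have any dimension, may be nested, and may be combined nonlinearly. With infinite lower limits, no improvement is possible. With finite limits, a covariance derivative can be obtained from one additional call of dimension $m$, two of dimension $m-1$, or four of dimension $m-2$. Our main result is that, for $m\ge21$, no scheme beats these exchange rates.

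The proof uses abstract derivations that violate the chain rule at some calls only. This method originates with \citet{Ax} and \citet{Rosenlicht}. See \citet{Kirby} for derivations that respect the exponential and \citet{BCFN} for a version with connection forms. We extend the argument through the limit $h\to0$ and attach a family of derivations to each of the $2^m$ vertices of the integration region. We then show that a call of dimension $m-2$ can serve at most a quarter of the vertices, and a call of dimension $m-1$ at most a half of them, up to an exponentially small fraction.

Section \ref{sec:mvn} introduces the notation and the class of schemes. Section \ref{sec:examples} constructs the schemes that attain the bounds. Section \ref{sec:efficiency} states the optimality results. Section \ref{sec:derivations} builds the derivations, and Section \ref{sec:bounds} uses them to prove the lower bounds.

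\section{Multivariate normal probabilities}\label{sec:mvn}

\subsection{Faces and derivatives}

Let $X\sim\mathrm N(0,\Sigma)$ be an $m$-variate row vector with positive-definite $\Sigma$, where $m\ge3$. A nonzero mean can be absorbed into the limits. Put
\begin{equation}
P=\mathbb P\left(x^{(l)}\le X\le x^{(u)}\right),\qquad M=\binom m2.
\end{equation}
In the \emph{one-sided case}, all lower limits equal $-\infty$ and the upper limits are finite. In the \emph{two-sided case}, all limits are finite and $x^{(l)}<x^{(u)}$. The parameter vector $t$ consists of the finite limits and the elements $\Sigma_{ij}$ with $i\le j$. The gradient is taken with respect to $t$.

A \emph{face} $Q$ is a set $S\subseteq[m]=\{1,\dots,m\}$ together with a choice of one finite limit for each $i\in S$. The chosen limits form a vector $x_Q$, and $\dim Q=m-|S|$. A \emph{vertex} is a face of dimension zero. We write $v\in Q$ if the vertex $v$ makes the same choices on $S$ as $Q$. Define
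\begin{align}
q_Q&=x_Q\Sigma_{SS}^{-1}x_Q^T,\\
g_Q&=f_{X_S}(x_Q)\,\mathbb P\left(x^{(l)}_{-S}\le X_{-S}\le x^{(u)}_{-S}\mid X_S=x_Q\right),
\end{align}
where $f_{X_S}$ is the density of $X_S$. For $S=\emptyset$, these are $0$ and $P$. Up to sign, $g_Q$ is the mixed derivative of $P$ with respect to the limits in $x_Q$. For $S=\{i\}$ and $S=\{i,j\}$, we write $g_i^a$ and $g_{ij}^{ab}$, where $a,b\in\{l,u\}$.

Let $\delta_i=\partial/\partial x_i^{(u)}+\partial/\partial x_i^{(l)}$. The heat equation for the normal density and Lemma 5.7.1 of \citet{DP} give, for $i\ne j$:
\begin{align}
\frac{\partial P}{\partial x_i^{(u)}}&=g_i^u,\qquad \frac{\partial P}{\partial x_i^{(l)}}=-g_i^l,\label{eq:limits}\\
\frac{\partial P}{\partial\Sigma_{ij}}&=\delta_i\delta_jP=g_{ij}^{uu}-g_{ij}^{ul}-g_{ij}^{lu}+g_{ij}^{ll},\label{eq:cov}\\
\frac{\partial P}{\partial\Sigma_{ii}}&=\frac12\delta_i^2P=-\frac1{2\Sigma_{ii}}\Big(x_i^{(u)}g_i^u-x_i^{(l)}g_i^l+\sum_{j\ne i}\Sigma_{ij}\frac{\partial P}{\partial\Sigma_{ij}}\Big).\label{eq:var}
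\end{align}
In the one-sided case, the terms involving lower limits are dropped and a face is just a set $S$. Writing $x=x^{(u)}$ and differentiating the density and the conditional mean in $g_S$, we get:
\begin{equation}\label{eq:rec}
\frac{\partial g_S}{\partial x_i}=
\begin{cases}
g_{S\cup\{i\}},&i\notin S,\\
-(x_S\Sigma_{SS}^{-1})_i\,g_S-\sum_{j\notin S}(\Sigma_{SS}^{-1}\Sigma_{Sj})_i\,g_{S\cup\{j\}},&i\in S.
\end{cases}
\end{equation}

\subsection{Schemes}

Fix an arbitrary admissible parameter value $t_0$. A \emph{scheme} is a finite sequence of functions of $(t,h)$, each real-analytic near $(t_0,0)$. It starts with the coordinates of $t$, the step $h$, and some real constants. Each further term is obtained from earlier terms by one of the following operations.
\begin{enumerate}
\item An arithmetic operation, or taking a simple root of a polynomial whose coefficients are earlier terms. Division by $h$ is allowed when the quotient is analytic.
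\item Application of $\exp$, $\sin$, or a local analytic inverse of one of them.
\item A \emph{call of dimension $d\ge1$}, which returns $\mathbb P(y^{(l)}\le Y\le y^{(u)})$ for a $d$-variate $Y\sim\mathrm N(0,\Gamma)$. The finite limits and the elements of $\Gamma$ are earlier terms, and $\Gamma$ is positive-definite at $(t_0,0)$. Infinite limits are allowed. We also allow the standard normal quantile function $\Phi^{-1}$ and count it as a call of dimension one.
\end{enumerate}
The scheme \emph{computes} a function $g(t)$ if one of its terms $y$ satisfies $y(t,0)=g(t)$ near $t_0$. Analytical formulas, forward and central differences, and Richardson extrapolation are all schemes. Some restriction on the limiting process is needed, because formulas of fixed size in $\sin$ and $\arcsin$ can approximate any continuous function on a cube if their constants are tuned freely \citep{Yarotsky}.

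A \emph{budget} is a finitely supported sequence of nonnegative integers $n_1,n_2,\dots$. It is \emph{sufficient} for a list of functions if some scheme with at most $n_d$ calls of each dimension $d$ computes all of them. Put
\begin{equation}
N_k=\sum_{d\ge k}n_d.
\end{equation}
A call can simulate a probability of lower dimension by leaving some components unrestricted.

The results also apply to conditional probabilities, with $m$ equal to the number of unconditioned components. To see this, take the centered limits, the conditional covariance matrix, and the remaining parameters as new coordinates. This change is rational with a rational inverse, and the proofs below are unaffected by coordinates of $t$ on which $P$ does not depend.

\section{Examples}\label{sec:examples}

\subsection{Gradient}

In this section, we combine analytical and numeric differentiation in the two-sided case. Consider the following conditions on a budget:
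\begin{align}
N_m&\ge1,\label{eq:I1}\\
N_{m-1}&\ge1+2m,\label{eq:I2}\\
4N_{m-1}+n_{m-2}&\ge4(1+2m+M),\label{eq:I3}\\
4N_m+2n_{m-1}+n_{m-2}&\ge4(1+m+M).\label{eq:I4}
\end{align}
In terms of $a=N_m-1$ and $b=n_{m-1}-2m$, they read:
\begin{equation}\label{eq:slack}
a\ge0,\quad a+b\ge0,\quad 4(a+b)+n_{m-2}\ge4M,\quad 4a+2b+n_{m-2}\ge4M.
\end{equation}

\begin{lemma}\label{lem:hybrid}
In the two-sided case, any budget satisfying \eqref{eq:I1}--\eqref{eq:I4} is sufficient for $P$ and its gradient.
\end{lemma}
\begin{proof}[Proof of Lemma \ref{lem:hybrid}]
If $b<0$, use $-b$ calls of dimension at least $m$ as calls of dimension $m-1$. This replaces $(a,b)$ with $(a+b,0)$ and preserves \eqref{eq:slack}. So suppose that $b\ge0$.

Calculate $P$ and all $g_i^u,g_i^l$. Next, obtain $\min(a,M)$ of the covariance derivatives by forward differences of $P$. Each remaining one equals $\delta_jg_i^u-\delta_jg_i^l$. The half $\delta_jg_i^u=g_{ij}^{uu}-g_{ij}^{ul}$ takes either two calls of dimension $m-2$, or one call of dimension $m-1$ in which both limits of $X_j$ are shifted by $h$. The same is true of the other half. By \eqref{eq:slack}, we have $b+\lfloor n_{m-2}/2\rfloor\ge2(M-a)$, so the budget covers all the halves. The formula \eqref{eq:var} gives the variance derivatives without further calls.
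\end{proof}

\subsection{Derivatives of higher order}

In this section, we construct schemes for all derivatives up to a given order $s$. Here and below, these include $P$ itself. Let $R(m,s)$ be the sum of the coefficients of $1,\omega,\dots,\omega^{2s}$ in $(1+\omega+\omega^2)^m$. In particular, $R(m,1)=1+2m+M$.

\begin{lemma}\label{lem:higher}
Let $1\le s<m/2$. All derivatives of $P$ up to order $s$ can be computed with $\binom mj$ calls of dimension $m-j$ for each $j=0,\dots,2s$ in the one-sided case, and with $R(m,s)$ calls of dimension $m$ in the two-sided case.
\end{lemma}
\begin{proof}[Proof of Lemma \ref{lem:higher}]
In the one-sided case, \eqref{eq:cov}--\eqref{eq:rec} express these derivatives through the functions $g_S$ with $|S|\le2s$.

In the two-sided case, let $\mathcal O$ be the ring of rational functions regular at $t_0$. Let $\mathcal M_r$ be the $\mathcal O$-span of the functions $\delta^\alpha P$ with $|\alpha|\le r$. The operator $L_i=\sum_j\Sigma_{ij}\delta_j$ annihilates the conditional probabilities in $g_i^u$ and $g_i^l$. Hence $L_ig_i^u=-x_i^{(u)}g_i^u$ and $L_ig_i^l=-x_i^{(l)}g_i^l$, which implies:
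\begin{equation}\label{eq:cubic}
(L_i+x_i^{(l)})\delta_iP=(x_i^{(l)}-x_i^{(u)})g_i^u,\qquad (L_i+x_i^{(u)})(L_i+x_i^{(l)})\delta_iP=0.
\end{equation}
The first equality and \eqref{eq:limits}--\eqref{eq:var} place every first derivative of $P$ in $\mathcal M_2$. By induction, the derivatives up to order $s$ lie in $\mathcal M_{2s}$.

The second equality has the leading symbol $\xi_i(\xi\Sigma)_i^2$. These $m$ cubics have no common nonzero complex root, since a root with support $S$ would satisfy $\xi_S\Sigma_{SS}=0$. They therefore form a regular sequence, and their quotient ring has the Hilbert series $(1+\omega+\omega^2)^m$. Let $\Lambda$ be the set of exponents of the standard monomials of this ideal at $t=t_0$, for any monomial order. The set $\Lambda$ is closed under decreasing a coordinate, and $R(m,s)$ of its elements have $|\alpha|\le2s$.

In each degree, the standard monomials and the multiples of the cubics span all forms at $t_0$. They also span over $\mathcal O$, since a maximal minor is nonzero at $t_0$. Differentiating the second equality in \eqref{eq:cubic} and using induction on $r$, we find that $\mathcal M_r$ is spanned by the $\delta^\alpha P$ with $\alpha\in\Lambda$ and $|\alpha|\le r$. For $r=2s$, iterated forward differences compute these functions from the calls with limits $x^{(l)}+h\alpha$ and $x^{(u)}+h\alpha$, where $\alpha$ runs over the same set.
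\end{proof}

\section{Efficiency analysis}\label{sec:efficiency}

\subsection{Number of calls}

In this section, we state the optimality results. They hold for every $t_0$ and are proved in Section \ref{sec:bounds}.

\begin{theorem}\label{thm:one}
Consider the one-sided case and let $1\le s<m/2$. A budget is sufficient for all derivatives of $P$ up to order $s$ if and only if
\begin{equation}
N_{m-j}\ge\sum_{i=0}^j\binom mi\qquad\text{for }j=0,\dots,2s.
\end{equation}
\end{theorem}

\begin{theorem}\label{thm:two}
Consider the two-sided case. If $m\ge21$, then a budget is sufficient for $P$ and its gradient if and only if it satisfies \eqref{eq:I1}--\eqref{eq:I4}. For every $m\ge3$, a sufficient budget satisfies \eqref{eq:I1}--\eqref{eq:I3} and
\begin{equation}\label{eq:I4weak}
4N_m+(2+\varepsilon_m)n_{m-1}+n_{m-2}\ge4(1+m+M),
\end{equation}
where $\varepsilon_m=(m-1)(2m-1)2^{2-m}$.
\end{theorem}

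\begin{theorem}\label{thm:higher}
Consider the two-sided case and let $1\le s<m/2$. The least total number of calls in a scheme that computes all derivatives of $P$ up to order $s$ is $R(m,s)$.
\end{theorem}

Table \ref{tab:calls} compares these minima with the analytical approach, which makes one call for each face that occurs in the formulas. For the gradient, the minimum is exactly $m$ below the count of one call per parameter plus one. Thus, the scaling identity \eqref{eq:var} accounts for the whole possible saving in the total number of calls.

\begin{table}[htbp]
\centering
\caption{Total number of calls for all derivatives up to order $s$.}\label{tab:calls}
\begin{tabular}{ccccc}
\toprule
&&One-sided&\multicolumn{2}{c}{Two-sided}\\
$m$&$s$&Analytical and minimum&Analytical&Minimum\\
\midrule
5&1&16&51&21\\
5&2&31&211&96\\
10&1&56&201&76\\
10&2&386&4521&891\\
\bottomrule
\end{tabular}
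\end{table}

\subsection{Cost}

In this section, a call of dimension $d$ costs $c_d$, where $0\le c_1\le c_2\le\dots$, and the other operations are free.

\begin{corollary}\label{cor:cost}
In the one-sided case, the least cost of a scheme for $P$ and its gradient is $c_m+mc_{m-1}+Mc_{m-2}$. In the two-sided case with $m\ge21$, it is
\begin{equation}\label{eq:cost}
c_m+2mc_{m-1}+M\min(c_m,2c_{m-1},4c_{m-2}).
\end{equation}
For $3\le m\le20$, the cost \eqref{eq:cost} is attainable and is at most twice the least cost. It equals the least cost if $c_{m-1}\ge4c_{m-2}$.
\end{corollary}
\begin{proof}[Proof of Corollary \ref{cor:cost}]
The cost of a budget is $\sum_k(c_k-c_{k-1})N_k$, where $c_0=0$. So the first claim follows from Theorem \ref{thm:one}.

In the two-sided case, Lemma \ref{lem:hybrid} attains \eqref{eq:cost}. In the notation of \eqref{eq:slack}, the cost of any sufficient budget exceeds $c_m+2mc_{m-1}$ by at least
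\[
e=ac_m+bc_{m-1}+n_{m-2}c_{m-2}.
\]
Let $\mu$ be the minimum in \eqref{eq:cost}, and let $m\ge21$. If $b\ge0$, then $e\ge\mu(a+b/2+n_{m-2}/4)\ge\mu M$. If $b<0$, then $e\ge(a+b)c_m+n_{m-2}c_{m-2}\ge\mu M$. For every $m\ge3$, the first three inequalities in \eqref{eq:slack} give
\[
e\ge(a+b)c_{m-1}+n_{m-2}c_{m-2}\ge M\min(c_{m-1},4c_{m-2}),
\]
and the remaining claims follow.
\end{proof}

Consequently, the two-sided formulas of \textbf{mnorm} are always optimal within a factor of four. For $m\ge21$, they are optimal exactly when $c_{m-1}\ge2c_{m-2}$ and $c_m\ge4c_{m-2}$. If $c_d$ is proportional to a fixed power of $d$, then the ratio of their cost to the least cost tends to four as $m\to\infty$.

\section{Formulas for the derivations}\label{sec:derivations}

Let $K$ be the field of germs of complex meromorphic functions at $t_0$. A \emph{derivation} is a $\CC$-linear map $D\colon K\to K$ that satisfies the product rule. No continuity is assumed. We use two standard facts. Derivations obey the rules of rational and implicit algebraic differentiation. Their values on elements that are algebraically independent over $\CC$ can be prescribed arbitrarily.

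We regard the terms of a scheme as elements of $K[[h]]$. A derivation acts on $K((h))$ coefficient by coefficient, so $Dh=0$.

\subsection{Linear systems}

In this section, we measure how far a derivation departs from the chain rule. A \emph{system} consists of a vector $w_0$ of analytic germs and an invertible matrix function $U(w)$, analytic near $w_0(t_0)$, such that $\partial_iU=A_iU$. Here $\partial_i=\partial/\partial w_i$, and the matrices $A_i$ are rational and regular at $w_0(t_0)$. Define the matrix $\theta(D)$ by the following equality at $w=w_0$:
\begin{equation}\label{eq:theta}
D\big(U(w)\big)=\sum_i\partial_iU(w)\,Dw_i+U(w)\,\theta(D).
\end{equation}
The map $\theta$ is $K$-linear, and $\theta(\partial/\partial t_j)=0$ for all $j$.

\begin{lemma}\label{lem:theta}
The equality \eqref{eq:theta} holds, with the same $\theta(D)$, for every analytic $w(t,h)$ such that $w(t,0)=w_0(t)$. Moreover, for any derivations $D$ and $E$:
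\begin{equation}\label{eq:bracket}
\theta([D,E])=D\theta(E)-E\theta(D)+[\theta(D),\theta(E)].
\end{equation}
\end{lemma}
\begin{proof}[Proof of Lemma \ref{lem:theta}]
Each partial derivative $\partial^\alpha U$ equals $A_\alpha U$ with a rational $A_\alpha$. By the product rule, at $w=w_0$ we have:
\begin{equation}\label{eq:jets}
D(\partial^\alpha U)=\sum_i\partial_i\partial^\alpha U\,Dw_i+(\partial^\alpha U)\,\theta(D).
\end{equation}
The first claim follows by applying $D$ to the series $U(w)=\sum_\alpha\partial^\alpha U(w_0)(w-w_0)^\alpha/\alpha!$, in which each power of $h$ receives finitely many terms. Next, \eqref{eq:jets} gives, at $w=w_0$:
\begin{align*}
DEU={}&\sum_{i,j}\partial_i\partial_jU\,Dw_i\,Ew_j+\sum_i\partial_iU\big(\theta(D)Ew_i+\theta(E)Dw_i\big)\\
&+\sum_i\partial_iU\,DEw_i+U\big(\theta(D)\theta(E)+D\theta(E)\big).
\end{align*}
The first line is symmetric in $D$ and $E$. Subtracting $EDU$ yields \eqref{eq:bracket}.
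\end{proof}

Given finitely many systems, let $\DD$ be the set of derivations $D$ such that $Dt_j=0$ for all $j$ and the matrix $\theta(D)$ is constant for each system. The next lemma uses the linear independence argument of \citet{Ax}.

\begin{lemma}\label{lem:lie}
The set $\DD$ is a complex Lie algebra, and $\theta([D,E])=[\theta(D),\theta(E)]$ on it. If a $\CC$-linear combination of entries of the maps $\theta$ vanishes on $\DD$, then it vanishes on all derivations.
\end{lemma}
\begin{proof}[Proof of Lemma \ref{lem:lie}]
The first claim follows from \eqref{eq:bracket}. Let $\theta_1,\dots,\theta_r$ be a $\CC$-basis of the span of the entries, viewed as functionals on all derivations. Suppose that $\sum_i\lambda_i\theta_i=0$ is a nontrivial relation over $K$ with the fewest terms, scaled so that one coefficient is $1$. By \eqref{eq:bracket}, we have $\partial\theta_i(D)/\partial t_j=\theta_i([\partial/\partial t_j,D])$. Differentiating the relation therefore gives the shorter relation $\sum_i(\partial\lambda_i/\partial t_j)\theta_i=0$. So all $\lambda_i$ are constant, which is a contradiction.

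Hence $(\theta_1(D),\dots,\theta_r(D))$ takes every value in $K^r$. This value does not change if $D$ is replaced with $D-\sum_j(Dt_j)\,\partial/\partial t_j$. Thus, $\DD$ is mapped onto $\CC^r$, which proves the second claim.
\end{proof}

\subsection{Normal systems}

In this section, we attach systems to the calls. For a $d$-variate $Y\sim\mathrm N(0,\Gamma)$ and $S,T\subseteq[d]$, define:
\begin{equation}
G_T(y;\Gamma)=\mathbb E\prod_{i\in T}\Big(\mathbb I(Y_i\le y_i)-\frac12\Big),\qquad U_{ST}=\Big(\prod_{i\in S}\frac{\partial}{\partial y_i}\Big)G_T.
\end{equation}
The entry $U_{ST}$ is zero unless $S\subseteq T$. In that case, we call $|T\setminus S|$ its \emph{gap}, and
\begin{equation}\label{eq:U}
U_{ST}=f_{Y_S}(y_S)\,\mathbb E\Big[\prod_{i\in T\setminus S}\Big(\mathbb I(Y_i\le y_i)-\frac12\Big)\Bigm|Y_S=y_S\Big].
\end{equation}
Put $q_S=y_S\Gamma_{SS}^{-1}y_S^T$. To a pair $S$, $T=S\cup\{i\}$ of gap one we associate the \emph{residual}
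\begin{equation}
z=\frac{y_i-\mathbb E(Y_i\mid Y_S=y_S)}{\sqrt{\mathrm{Var}(Y_i\mid Y_S)}},\qquad z^2=q_T-q_S.
\end{equation}
Let $\phi$ be the standard normal density and $\Psi=\Phi-1/2$. For analytic germs $q$ and $z$, put:
\begin{align}
\chi_q(D)&=e^{q/2}D(e^{-q/2})+\tfrac12Dq,\\
\beta_z(D)&=D(\Psi(z))-\phi(z)Dz-\Psi(z)\chi_{z^2}(D).
\end{align}
Notice that $\chi_{q+q'}=\chi_q+\chi_{q'}$. Also, $\chi_q$ vanishes on all derivations if and only if $q$ is constant, because otherwise $q$ and $e^{-q/2}$ are algebraically independent. Finally, $\beta_z=0$ for constant $z$, and $\beta_{-z}=-\beta_z$. The last property is the reason for subtracting $1/2$.

\begin{lemma}\label{lem:normal}
The matrix $U$, with any real-analytic germs $(y,\Gamma)$ such that $\Gamma(t_0)$ is positive-definite, is a system. It satisfies $\theta_{ST}=0$ unless $S\subseteq T$. Moreover, $\theta_{SS}=\chi_{q_S}$, and $\theta_{ST}=\beta_z$ for a pair of gap one with residual $z$.
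\end{lemma}
\begin{proof}[Proof of Lemma \ref{lem:normal}]
By \eqref{eq:U}, every column of $U$ satisfies the equations \eqref{eq:rec} with $(y,\Gamma)$ in place of $(x,\Sigma)$. By the heat equation, the derivatives in $\Gamma$ are constant multiples of second derivatives in $y$. So the matrices $A_i$ are rational, with only principal minors of $\Gamma$ in the denominators. This is a form of the system of \citet{KT}. The matrix $U$ is triangular with respect to inclusion and has a positive diagonal. Hence $U^{-1}$ exists, and both it and $\theta$ are triangular in the same sense.

The diagonal of \eqref{eq:theta} gives $\theta_{SS}=\chi_{q_S}$, because $U_{SS}$ is an algebraic function times $e^{-q_S/2}$. For gap one, $U_{ST}=U_{SS}\Psi(z)$. Dividing the entry $(S,T)$ of \eqref{eq:theta} by $U_{SS}$, we get
\[
\Psi(z)\chi_{q_S}(D)+D(\Psi(z))-\phi(z)Dz=\theta_{ST}(D)+\Psi(z)\chi_{q_T}(D),
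\]
so $\theta_{ST}=\beta_z$.
\end{proof}

From now on, fix a scheme. In a call of dimension $d$, write the indicator of each interval, up to a null set, as
\begin{equation}\label{eq:split}
\Big(\mathbb I(Y_i\le y_i^{(u)})-\frac12\Big)-\Big(\mathbb I(Y_i\le y_i^{(l)})-\frac12\Big)
\end{equation}
and expand the product. An infinite limit contributes a constant factor. The call thus becomes a linear combination, with constant coefficients, of $2^d$ functions of the form $G$, each of dimension at most $d$. We refer to them as its \emph{corners}. We use the following finite collection of systems, with all arguments taken at $h=0$.
\begin{itemize}
\item For each call, the normal systems of its corners of positive dimension. An application of $\Phi^{-1}$ has one corner, namely $\Psi$ at the returned value.
\item For each application of $\exp$ or $\sin$, the $1\times1$ system $e^w$ or $e^{\mathrm iw}$ at its argument. For an inverse function, we use the same system at the returned value. The only entry has gap zero.
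\item For each vertex $v$, the normal system with arguments $(x_v,\Sigma)$. We denote its matrices by $U^v$ and $\theta^v$.
\end{itemize}
Let $\DD$ be the Lie algebra of this collection. For $k\ge1$, let $\DD^k$ consist of those $D\in\DD$ for which all entries of gap less than $k$ vanish in all matrices $\theta(D)$. Gaps add under matrix multiplication, so Lemma \ref{lem:lie} implies:
\begin{equation}
[\DD,\DD]\subseteq\DD^1,\qquad[\DD,\DD^k]\subseteq\DD^k,\qquad[\DD^j,\DD^k]\subseteq\DD^{j+k}.
\end{equation}

\subsection{Univariate probabilities}

In this section, we show that the entries of gap one can be controlled independently. Call the germs $q_T-q_S$, for $S\subseteq T$ in any of the normal systems, \emph{weights}. Say that $H\in\DD$ is \emph{separating} if $\chi_q(H)\ne\chi_{q'}(H)$ for any two weights whose difference is not constant. Such an $H$ exists, because by Lemma \ref{lem:lie} it only has to avoid finitely many proper subspaces of $\DD$. We write $\operatorname{ad}H$ for the map $D\mapsto[H,D]$.

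\begin{lemma}\label{lem:beta}
Let $z_1,\dots,z_r$ be nonconstant residuals with distinct squares. Then the functionals $\beta_{z_1},\dots,\beta_{z_r}$ are linearly independent on $\DD^1$. Consequently, there is a separating $H$ such that all entries of gap one vanish in all matrices $\theta(H)$.
\end{lemma}
\begin{proof}[Proof of Lemma \ref{lem:beta}]
By Lemmas \ref{lem:lie} and \ref{lem:normal}, for any residual $z$ and $D,E\in\DD$:
\begin{equation}\label{eq:betabracket}
\beta_z([D,E])=\chi_{z^2}(E)\beta_z(D)-\chi_{z^2}(D)\beta_z(E).
\end{equation}
Suppose that $\beta=\sum_i\lambda_i\beta_{z_i}$ vanishes on $\DD^1$, where $\lambda_i\in\CC$. On $\DD^1$, the map $\operatorname{ad}H$ multiplies $\beta_z$ by $-\chi_{z^2}(H)$. Composing $\beta$ with polynomials in $\operatorname{ad}H$ for a separating $H$ splits the relation into groups, in each of which the squares differ by constants. So we may assume that $z_i^2=\rho+\kappa_i$, where $\rho=z_1^2$ and the $\kappa_i$ are distinct constants.

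Now \eqref{eq:betabracket} gives $\chi_\rho(E)\beta(D)=\chi_\rho(D)\beta(E)$ on $\DD$. Since $\chi_\rho\ne0$, we have $\beta=\lambda\chi_\rho$ for a constant $\lambda$. By Lemma \ref{lem:lie}, this holds on all derivations. Consider
\[
\psi=e^{\rho/2}\Big(\lambda+\sum_i\lambda_i\Psi(z_i)\Big).
\]
For any derivation with $D\rho=0$, we have $Dz_i=0$ and $D\psi=e^{\rho/2}(\beta-\lambda\chi_\rho)(D)=0$. Hence $\psi$ is algebraic over $\CC(\rho)$. We may therefore view $\rho,\psi,z_1,\dots,z_r$ as meromorphic functions on a compact connected Riemann surface. Ordinary differentiation gives:
\begin{equation}\label{eq:poles}
d\psi-\tfrac12\psi\,d\rho=\sum_i\lambda_i'\,dz_i,\qquad\lambda_i'=\lambda_ie^{-\kappa_i/2}/\sqrt{2\pi}.
\end{equation}
Where $\rho$ is finite, the right-hand side is holomorphic, so $\psi$ has no pole. At a pole of $\rho$ of order $p$, the right-hand side has a pole of order at most $p/2+1$. Unless $\psi$ vanishes there, the left-hand side has a pole of order at least $p+1$. Thus, $\psi$ has a zero and no poles, so $\psi=0$. Then \eqref{eq:poles} gives $\sum_i\lambda_i'/z_i=0$. At a point where $\rho=-\kappa_i$, only the $i$-th term can have a pole. Hence every $\lambda_i$ is zero.

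For the second claim, choose one residual from each class $\{z,-z\}$ of nonconstant residuals. By the first claim, we can subtract an element of $\DD^1$ from a separating $H$ so that $\beta_z(H)=0$ for the chosen residuals, and hence for all residuals. This does not change the diagonal entries.
\end{proof}

\subsection{Faces}

In this section, we construct a derivation for each face and each of its vertices.

\begin{lemma}\label{lem:face}
Let $Q$ be a face of dimension $k\ge1$, and let $v\in Q$. There is $D_{Q,v}\in\DD^k$ with the following properties.
\begin{enumerate}
\item[(a)] $D_{Q,v}\,g_Q\ne0$, and $D_{Q,v}\,g_{Q'}=0$ for every other face $Q'$ with $\dim Q'\le k$.
\item[(b)] If an entry $\theta_{ST}(D_{Q,v})$ of gap at most $k+1$ in one of the normal systems is nonzero, then $q_T-q_S$ differs from $q_v-q_Q$ by a constant.
\end{enumerate}
\end{lemma}
\begin{proof}[Proof of Lemma \ref{lem:face}]
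Choose a chain $S_0\subset S_1\subset\dots\subset S_k=[m]$, where $S_0$ is the index set of $Q$. Let $z_r$ be the residual of $(S_{r-1},S_r)$ in the system of $v$. By Lemma \ref{lem:beta}, there is $E_r\in\DD^1$ with $\beta_{z_r}(E_r)=1$ and $\beta_z(E_r)=0$ for all residuals $z\ne\pm z_r$.

In the system of any vertex, a squared residual has the form $q_{Q_2}-q_{Q_1}$, where the face $Q_2$ fixes one more component than $Q_1$. It depends on exactly the limits in $x_{Q_2}$, because the regression coefficients are nonzero rational functions of $\Sigma$. It therefore determines $Q_2$, then $q_{Q_1}$, and then $Q_1$. Consequently, the gap-one part of $\theta^{v'}(E_r)$ is the matrix unit at $(S_{r-1},S_r)$ if $v'$ agrees with $v$ on $S_r$, and is zero otherwise. Put
\[
E=[E_1,[E_2,\dots,[E_{k-1},E_k]\dots]]\in\DD^k,
\]
with $E=E_1$ if $k=1$. The gap-$k$ part of $\theta^{v'}(E)$ is the matrix unit at $(S_0,[m])$ if $v'=v$, and is zero otherwise.

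Take $H$ from Lemma \ref{lem:beta}. The nonzero off-diagonal entries of $\theta(H)$ have gap at least two. So for $D\in\DD^k$ and any pair $(S,T)$ of gap at most $k+1$:
\[
\theta_{ST}([H,D])=-\chi_{q_T-q_S}(H)\,\theta_{ST}(D).
\]
Choose a polynomial $\pi$ that equals $1$ at $-\chi_{q_v-q_Q}(H)$ and $0$ at all other numbers of the form $-\chi_q(H)$, where $q$ is a weight. Put $D_{Q,v}=\pi(\operatorname{ad}H)E$. Since $H$ is separating, (b) holds. The gap-$k$ parts of the matrices $\theta^{v'}$ are the same as for $E$.

It remains to check (a). Write $D=D_{Q,v}$. Since $Dt=0$, we have $DU^{v'}=U^{v'}\theta^{v'}(D)$. Hence $DU^{v'}_{ST}$ is zero for gaps less than $k$ and equals $U^{v'}_{SS}\theta^{v'}_{ST}(D)$ for gap $k$. If $Q'$ has the index set $S$, then \eqref{eq:U} and \eqref{eq:split} give
\[
g_{Q'}=\sum_{v'\in Q'}\pm U^{v'}_{S,[m]}\qquad\text{and}\qquad g_{Q'}=\sum_{T\supseteq S}2^{|T|-m}U^v_{ST}
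\]
in the two-sided and one-sided cases, respectively. Let $\dim Q'\le k$. The only term of these sums that $D$ does not annihilate is $U^v_{S_0,[m]}$, and it occurs exactly when $Q'=Q$.
\end{proof}

\section{Bounds}\label{sec:bounds}

\subsection{Rank}

In this section, we convert derivations into a count of calls. Say that $D\in\DD$ \emph{violates} an operation of the scheme if the last column of $\theta(D)$ is nonzero in some system attached to this operation. In a normal system, this is the column of the full index set. Algebraic operations are never violated, and an element of $\DD^k$ can violate only calls of dimension at least $k$.

\begin{lemma}\label{lem:rank}
Suppose that the scheme computes $F_1,\dots,F_p$, and let $D_1,\dots,D_r\in\DD$. Then the number of operations violated by at least one $D_i$ is not less than the rank of the matrix $(D_iF_j)$ over $K$.
\end{lemma}
\begin{proof}[Proof of Lemma \ref{lem:rank}]
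Associate with each term $y$ the vector $(D_1y,\dots,D_ry)\in K((h))^r$. It is zero for the initial terms. Consider an operation that no $D_i$ violates. Each $D_i$ obeys the chain rule for it, either because the operation is algebraic or by Lemma \ref{lem:theta}. For an inverse function, the chain rule is solved for the returned value. So the vector of the result is a $K((h))$-linear combination of the vectors of the inputs.

By induction, all vectors lie in the span of the vectors produced by the violated operations. Take terms $y_j$ with $y_j(t,0)=F_j(t)$. A nonzero minor of $(D_iF_j)$ is the constant term of the corresponding minor of $(D_iy_j)$. The latter is therefore nonzero too, and the claim follows.
\end{proof}

\subsection{Vertices}

In this section, we consider the two-sided case and bound the number of vertices that one call can serve. Write $q\equiv q'$ if $q-q'$ is a $\CC$-linear combination of $1$ and the functions $q_Q$ with $\dim Q\ge1$. The next lemma says that the classes of the functions $q_v$ form a Sidon set.

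\begin{lemma}\label{lem:sidon}
Let $v_1,\dots,v_4$ be vertices with $v_1\ne v_2$. If $q_{v_1}-q_{v_2}\equiv q_{v_3}-q_{v_4}$, then $v_1=v_3$ and $v_2=v_4$. In particular, $q_{v_1}\not\equiv q_{v_2}$.
\end{lemma}
\begin{proof}[Proof of Lemma \ref{lem:sidon}]
Put $W=x_{v_1}^Tx_{v_1}-x_{v_2}^Tx_{v_2}-x_{v_3}^Tx_{v_3}+x_{v_4}^Tx_{v_4}$, so that $\operatorname{tr}(\Sigma^{-1}W)\equiv0$. This is an identity between rational functions, so it holds for all positive-definite $\Sigma$. Take a unit row vector $e$ with no zero elements, and let
\[
\Sigma=I-(1-\epsilon)e^Te,\qquad\Sigma^{-1}=I+(\epsilon^{-1}-1)e^Te.
\]
As $\epsilon\downarrow0$, the proper principal submatrices of $\Sigma$ have nonsingular limits. So every $q_Q$ with $\dim Q\ge1$ remains bounded, and hence $eWe^T=0$. Such vectors $e$ are dense in the sphere, so $W=0$.

Choose a component $i$ in which $v_1$ and $v_2$ differ. For each $j$, the entry $(i,j)$ of $x_{v_1}^Tx_{v_1}-x_{v_2}^Tx_{v_2}$ is a difference of two distinct monomials in the limits. These monomials identify the choices of $v_1$ and $v_2$ in the component $j$. Since $W=0$, the vertices $v_3$ and $v_4$ make the same choices.
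\end{proof}

Say that a call \emph{serves} a vertex $v$ if it is violated by some $D_{Q,v}$ with $v\in Q$ and $\dim Q\ge m-2$.

\begin{lemma}\label{lem:serve}
A call of dimension $m-2$ serves at most $2^{m-2}$ vertices. A call of dimension $m-1$ serves at most $2^{m-1}+\binom{2m-1}2$ vertices.
\end{lemma}
\begin{proof}[Proof of Lemma \ref{lem:serve}]
For a corner $\tau$ of the call, let $q^\tau$ be its function $q_T$ for the full index set $T$. If the call serves $v$, then $\theta_{ST}(D_{Q,v})\ne0$ for some $Q$, some corner $\tau$, and some $S$. The gap of this entry is at least $\dim Q\ge m-2$ and at most $m-1$. By Lemma \ref{lem:face}(b):
\begin{equation}\label{eq:match}
q^\tau-q_S\equiv q_v.
\end{equation}
For a call of dimension $m-2$, the set $S$ must be empty. By Lemma \ref{lem:sidon}, each of its at most $2^{m-2}$ corners then accounts for at most one vertex.

For a call of dimension $m-1$, we have $|S|\le1$. So $q_S$ is either zero or the square of one of the standardized finite limits of the call. List these germs as $\eta_1,\dots,\eta_r$, where $r\le2m-1$. This list is common to all corners. For each corner $\tau$, find the least $i$ such that $q^\tau-\eta_i\equiv q_{v(\tau)}$ for some vertex $v(\tau)$, if there is one. This selects at most $2^{m-1}$ vertices.

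Let $v$ be a served vertex that was not selected. By \eqref{eq:match}, we have $q^\tau-\eta_j\equiv q_v$ for some $\tau$ and $j$. Hence
\[
q_v-q_{v(\tau)}\equiv\eta_i-\eta_j,\qquad v\ne v(\tau),\qquad i<j.
\]
By Lemma \ref{lem:sidon}, the pair $(i,j)$ determines $v$, regardless of $\tau$. There are at most $\binom{2m-1}2$ such pairs.
\end{proof}

\subsection{Budgets}

In this section, we complete the proofs. The required schemes were given in Lemmas \ref{lem:hybrid} and \ref{lem:higher}, so only the lower bounds remain. We may take $n_d$ to be the actual numbers of calls in the scheme.

\begin{proof}[Proof of Theorem \ref{thm:one}]
If $|S|\le2s$, then $g_S$ is a derivative of $P$ of order at most $s$. Indeed, split $S$ into pairs and at most one singleton, and use \eqref{eq:cov} for each pair. Let $v$ be the only vertex. By Lemma \ref{lem:face}(a), the matrix $(D_{S,v}\,g_{S'})$ with $|S|,|S'|\le j$ is triangular with a nonzero diagonal. These derivations lie in $\DD^{m-j}$, so Lemma \ref{lem:rank} gives the bound on $N_{m-j}$.
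\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:two}]
Fix a vertex $v$, and let $n_d(v)$ be the number of calls of dimension $d$ that serve it. Take the $1+m+M$ derivations $D_{Q,v}$ with $v\in Q$ and $\dim Q\ge m-2$. Pair each of them with a function as follows. If $\dim Q\ge m-1$, take $g_Q$, which the scheme computes up to sign. If $Q$ has the index set $\{i,j\}$, take $\partial P/\partial\Sigma_{ij}$. By \eqref{eq:cov} and Lemma \ref{lem:face}(a), the resulting matrix is triangular with a nonzero diagonal. Lemma \ref{lem:rank} gives:
\begin{equation}\label{eq:v1}
N_m+n_{m-1}(v)+n_{m-2}(v)\ge1+m+M.
\end{equation}
Now add the other $m$ faces $Q$ of dimension $m-1$, each with the function $g_Q$ and a derivation $D_{Q,v'}$ for some $v'\in Q$. The matrix remains triangular. The new derivations violate no call of dimension below $m-1$, so
\begin{equation}\label{eq:v2}
N_{m-1}+n_{m-2}(v)\ge1+2m+M.
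\end{equation}
The submatrices for the faces of dimension $m$ and of dimension at least $m-1$ give \eqref{eq:I1} and \eqref{eq:I2}.

Average \eqref{eq:v1} and \eqref{eq:v2} over the $2^m$ vertices. By Lemma \ref{lem:serve}, the average of $n_{m-2}(v)$ is at most $n_{m-2}/4$, and the average of $n_{m-1}(v)$ is at most $(2+\varepsilon_m)n_{m-1}/4$. This proves \eqref{eq:I4weak} and \eqref{eq:I3}.

Finally, let $m\ge21$. If $n_{m-1}\ge m(m+1)$, then \eqref{eq:I4} follows from \eqref{eq:I1}, because its right-hand side is $4+2m(m+1)$. Otherwise, since $m(m+1)\varepsilon_m$ is decreasing for $m\ge21$:
\[
\varepsilon_mn_{m-1}<m(m+1)\varepsilon_m\le\frac{1515360}{2^{21}}<1.
\]
Both sides of \eqref{eq:I4} are integers, so it follows from \eqref{eq:I4weak}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:higher}]
For disjoint $A,B\subseteq[m]$ with $2|A|+|B|\le2s$, put
\[
F_{A,B}=\prod_{i\in A}\frac{\partial}{\partial x_i^{(u)}}\prod_{j\in B}\delta_j\,P.
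\]
There are $R(m,s)$ such functions. By \eqref{eq:cov}, each is a sum of derivatives of order $|A|+\lceil|B|/2\rceil\le s$. We may therefore assume that the scheme computes them.

Each $F_{A,B}$ is a signed sum of functions $g_Q$ with the index set $A\cup B$. Its coefficient vector is a tensor product with the factor $(1,0)$ for each $i\in A$ and the factor $(1,-1)$ for each $j\in B$. These coefficient vectors are linearly independent. Choose one vertex $v(Q)$ in each face $Q$ of dimension at least $m-2s\ge1$. By Lemma \ref{lem:face}(a), the matrix $(D_{Q,v(Q)}\,g_{Q'})$ indexed by these faces is invertible. So the matrix $(D_{Q,v(Q)}F_{A,B})$ has rank $R(m,s)$, and Lemma \ref{lem:rank} gives $N_{m-2s}\ge R(m,s)$.
\end{proof}

\section{Conclusion}

We have bounded the cost of differentiating MVN probabilities by schemes that are analytic in the parameters and the step, when the cost of a call is a nondecreasing function of its dimension. In this class, the formulas of \citet{DP} for the distribution function are optimal for every $m\ge3$. Their formulas for finite limits can be improved by a factor of at most four, and for $m\ge21$ the best possible cost is \eqref{eq:cost}. Whether the inequality \eqref{eq:I4} holds without an error term for $3\le m\le20$ remains open.

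The analysis treats the returned probabilities as exact, so it does not account for the amplification of numerical error by finite differences. It also does not cover methods that share work inside the integration routine, such as automatic differentiation of a simulator. A gradient that costs $o(m^2)$ calls has to come from outside the class of schemes, and these methods are the natural candidates.

\end{document}
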